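# MAJORIZING SEQUENCES FOR OPERATORS WHOSE SECOND DERIVATIVE IS BOUNDED ONLY IN THE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro, González and Hernández proved that Newton's method converges in Banach spaces when $\|F''(x)\|\le\omega(\|x\|)$ and an associated scalar function $f$ has a zero. We prove a theorem that contains theirs and allows this bound to be exceeded, even by an amount that is unbounded in every ball. If $f$ takes a negative value and the excess is small at the starting point, the method converges with R-order at least two for the same right-hand sides, apart from a set controlled by a weak $L^1$ norm of the excess. For mixed Hammerstein systems with continuous kernels, the excess in the nonlinearities may be a measure, and the exceptional set has Gaussian measure at most a constant times its mass. This linear bound is optimal already in $\mathbb R^2$.

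*Keywords:* Newton's method, semilocal convergence, majorizing sequence, maximal function, Hammerstein's integral equation.

*AMS classification:* 45G10, 46E35, 65J15.

## §1. Introduction

Let $F$ map a subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. We want to solve

$$F(x)=y \tag{1}$$

from a given point $x_0$ by Newton's method,

$$x_{n+1}=x_n-[F'(x_n)]^{-1}(F(x_n)-y),\qquad n\ge0. \tag{2}$$

Put $\Gamma_0=[F'(x_0)]^{-1}$, and let $\|\Gamma_0\|\le\beta$ and $\|\Gamma_0(F(x_0)-y)\|\le\eta$, with $\eta>0$. The classical conditions of Kantorovich [11] are $\|F''\|\le K$ and $K\beta\eta\le1/2$. Hernández [10] replaced the first by

$$\|F''(x)\|\le\omega(\|x\|),\qquad x\in\Omega, \tag{3}$$

with $\omega:[0,\infty)\to[0,\infty)$ continuous and non-decreasing. The corresponding criterion is Theorem 4 of Ezquerro, González and Hernández [6]. Take $t_0\ge\|x_0\|$ and

$$f(t)=\int_{t_0}^t(t-s)\,\omega(s)\,ds-\frac{t-t_0}{\beta}+\frac\eta\beta,\qquad t\ge t_0. \tag{4}$$

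Suppose that $f$ has a first zero $t^*$, and that $F$ is $C^2$ on an open convex $\Omega\supseteq\overline{B(x_0,t^*-t_0)}$. Then (2) converges to a locally unique solution in this ball.

The criterion cannot be weakened, since $f$ itself is an admissible operator. Condition (3), however, has many variants:

- general majorants [8, 17, 18];
- Hölder conditions and other moduli of continuity [4, 12, 14];
- conditions centered at $x_0$ [5, 7];
- conditions for nonsmooth operators [13, 15, 16].

All of them bound the derivative, or the error of linearization, uniformly in a region.

Uniform bounds may be lost under arbitrarily small perturbations. Consider the systems of mixed Hammerstein type

$$x(s)=u(s)+\sum_i\int_a^bG_i(s,t)H_i(x(t))\,dt,\qquad x(s)\in\mathbb R^m, \tag{5}$$

where the sum is finite. A particular case, with $m=2$ and $G$ the Green function of $[0,1]$, is

$$x(s)=u(s)+\int_0^1G(s,t)\,[H_0(x(t))+\kappa S(x(t))]\,dt. \tag{6}$$

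Here $H_0$ applies the nonlinearity $\xi\mapsto|\xi|^{5/2}+\xi^2/2$ of [6] to each coordinate, and

$$S(z)=\chi(z)\sum_{j\ge1}2^{-j}|z-z_j|_2^{1/2}\,(1,0).$$

The points $z_j$ are dense in the unit disc, $|\cdot|_2$ is the Euclidean norm, and $\chi\in C_c^\infty(\mathbb R^2\setminus\{0\})$ equals one on a non-empty open subset $O$ of the disc.

Each term of the series is subharmonic. So the mean of the sum on the circle $|z-z_j|_2=r$ exceeds its value at $z_j$ by at least $2^{-j}\sqrt r$, and $S$ is not Lipschitz near any point of $O$. For every $\kappa>0$, the operator of (6) is therefore not Lipschitz near any constant function with value in $O$, and no $\omega$ satisfies (3). Nevertheless, $S''$ is integrable.

We show that such an excess over (3) leaves the criterion of [6] in force, in its strict form, for most right-hand sides. Theorem 4 holds in every Banach space and contains [6, Theorem 4] as the case of zero excess. Theorem 7 applies it to (5). The new cases require that $f$ take a negative value and that the excess be small at $x_0$. They give no guarantee for one prescribed right-hand side, and Proposition 8 shows that such a guarantee is impossible in general.

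Two ideas are borrowed. Measuring smoothness by two-point inequalities with a variable constant comes from Bojarski and Hajłasz [2, 9]. Combining such inequalities with the fact that trajectories do not concentrate is the method of Crippa and De Lellis [3] for differential equations. Here we have to prove that Newton's iterates do not concentrate, uniformly in $n$, up to the threshold of [6] and in infinite dimension. For this we construct a majorant whose second derivative is infinite at its zero.

As usual, $\{t_n\}$ majorizes $\{x_n\}$ if $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ for all $n$. Balls $B(x,r)$ are open. The Hausdorff content $\mathcal H^d_\infty(A)$ is the infimum of $\sum_j(\operatorname{diam}A_j)^d$ over the countable coverings $\{A_j\}$ of $A$.

## §2. Semilocal convergence

Let $\Omega\subseteq X$ be any set, and let $F:\Omega\to Y$ and $F':\Omega\to\mathcal L(X,Y)$ be given. The operator $F'$ need only be a derivative in the sense of (C₂) below. With $f$ as in (4), we assume the following.

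**(C₁)** $x_0\in\Omega$, $\|x_0\|\le t_0$, the inverse $\Gamma_0=[F'(x_0)]^{-1}$ exists, and $\|\Gamma_0\|\le\beta$.

**(C₂)** There is a function $g:X\to[0,\infty]$, the *excess*, which is infinite outside $\Omega$ and has this property. Whenever $\lambda=\max\{g(x),g(\tilde x)\}<\infty$, and with $x^\tau=x+\tau(\tilde x-x)$,

$$\|F'(\tilde x)-F'(x)\|\le\|\tilde x-x\|\int_0^1\big(\omega(\|x^\tau\|)+\lambda\big)\,d\tau, \tag{7}$$

$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\|\tilde x-x\|^2\int_0^1(1-\tau)\big(\omega(\|x^\tau\|)+\lambda\big)\,d\tau. \tag{8}$$

**(C₃)** There is $T=t_0+R>t_0$ such that

$$\varepsilon:=-\frac{4f(T)}{3R^2}\ge g(x_0),\qquad \sigma:=-\beta\big(f'(T)+2\varepsilon R\big)\ge0.$$

Under the hypotheses of [6], these conditions hold with $g=0$ on $\Omega$, $T=t^*$ and $\varepsilon=0$. If $f$ takes a negative value, then $f'(t^*)<0$ by convexity, so every $T$ slightly larger than $t^*$ gives $\varepsilon>0$ and $\sigma>0$.

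We define

$$\psi(t)=\varepsilon\Big(1+\log\frac R{T-t}\Big),\qquad \varphi(t)=f(t)+\int_{t_0}^t(t-s)\psi(s)\,ds,$$

with $\psi\equiv0$ if $\varepsilon=0$, and

$$t_{n+1}=t_n-\frac{\varphi(t_n)}{\varphi'(t_n)},\qquad \lambda_n=\psi(t_n)\ge\varepsilon. \tag{9}$$

In this section, the constants $c$ and $\delta$ depend only on $\omega,\beta,\eta,t_0$ and $T$.

**Lemma 1.** *Under (C₃), the sequence $\{t_n\}$ is non-decreasing and converges to $T$. If $\varepsilon,\sigma>0$, there is $c\in(0,1]$ such that*

$$\lambda_n\ge c\,\varepsilon\,2^n,\qquad T-t_n\le R\exp(1-c\,2^n),\qquad n\ge0.$$

*Proof.* We have $\int_{t_0}^T\psi=2\varepsilon R$ and $\int_{t_0}^T(T-s)\psi(s)\,ds=3\varepsilon R^2/4$. Hence $\varphi\in C^1[t_0,T]$, $\varphi(T)=0$ and $\varphi'(T)=-\sigma/\beta\le0$. Since $\varphi'(t_0)<0$ and $\varphi''=\omega+\psi$ is non-negative and non-decreasing, $\varphi'<0$ on $[t_0,T)$.

Convexity gives $t_n\le t_{n+1}\le T$. The value $T$ is reached only if $\varphi$ is affine, and then the sequence is stationary from $t_1$ on. Finally, $0\le\varphi(t_n)\le(t_{n+1}-t_n)/\beta\to0$, so $t_n\to T$.

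Let $\varepsilon,\sigma>0$ and $L_n=\log(R/(T-t_n))$. Taylor's formula gives

$$-\varphi'(t_n)(T-t_{n+1})=\int_{t_n}^T(T-s)\varphi''(s)\,ds\le(T-t_n)^2\Big(\frac{\omega(T)}2+\frac{3\varepsilon}4+\frac{\varepsilon L_n}2\Big).$$

As $-\varphi'(t_n)\ge\sigma/\beta$ and $L_n\to\infty$, we obtain $L_{n+1}\ge2L_n-\sqrt{L_n}\ge\frac32L_n$ for large $n$. Thus $\sum_{n\ge1} L_n^{-1/2}<\infty$. From $L_{n+1}/(2L_n)\ge1-\frac12L_n^{-1/2}$ it then follows that $\liminf 2^{-n}L_n>0$. So $1+L_n\ge c\,2^n$ for some $c\in(0,1]$ and all $n$, which gives both estimates. □

The right-hand sides with $\|\Gamma_0(F(x_0)-y)\|\le\eta$ are

$$y=F(x_0)+F'(x_0)v,\qquad v\in V:=\overline{B(0,\eta)}, \tag{10}$$

and we regard the iterates as functions of $v$. Put

$$V_0=V,\qquad V_{n+1}=\{v\in V_n:\ g(x_{n+1}(v))\le\lambda_n\},\qquad V_\infty=\bigcap_nV_n.$$

The next lemma shows that this definition makes sense.

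In the remaining proofs of this section we replace $F,\omega,g$ by $\Gamma_0(F-F(x_0)),\beta\omega,\beta g$. This multiplies $f,\varphi,\varepsilon,\lambda_n$ by $\beta$ and leaves $x_n,t_n,V_n,\sigma$ unchanged. So in those proofs $F(x_0)=0$, $F'(x_0)=I$, $\beta=1$ and $y=v$. We write $p_n=-\varphi'(t_n)$, a positive number in $[\sigma,1]$.

**Lemma 2.** *Assume (C₁)–(C₃). If $v\in V_n$, then $x_1,\dots,x_{n+1}$ exist and $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$ for $k\le n$.*

*Proof.* We show by induction that, for $v\in V_n$,

[Iₙ] $\|x_n\|\le t_n$ and $g(x_n)\le\lambda_n$,

[IIₙ] $\|F'(x_n)-I\|\le1-p_n$,

[IIIₙ] $\|F(x_n)-v\|\le\varphi(t_n)$.

These hold for $n=0$. By the Banach lemma, [IIₙ] gives $\|F'(x_n)^{-1}\|\le1/p_n$. With [IIIₙ], this shows that $x_{n+1}$ exists and $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$.

Let $v\in V_{n+1}$. Then [Iₙ₊₁] holds. Both $g(x_n)$ and $g(x_{n+1})$ are at most $\lambda_n$, and $\lambda_n\le\psi$ on $[t_n,t_{n+1}]$. Hence (7) and (8) give

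$$\|F'(x_{n+1})-F'(x_n)\|\le\int_{t_n}^{t_{n+1}}\varphi''(s)\,ds=p_n-p_{n+1}, \tag{11}$$

$$\|F(x_{n+1})-v\|\le\int_{t_n}^{t_{n+1}}(t_{n+1}-s)\varphi''(s)\,ds=\varphi(t_{n+1}).$$

These imply [IIₙ₊₁] and [IIIₙ₊₁]. □

In particular, for $v\in V_\infty$ the limit $x^*(v)=\lim x_n(v)$ exists, and $\|x^*-x_n\|\le T-t_n$. We call $x_{n+1}:V_n\to X$, for $n\ge0$, and $x^*:V_\infty\to X$ the *iteration maps*. Their values lie in $\overline{B(x_0,R)}$.

The main step is that these maps keep nearby right-hand sides apart. Part b) below is needed only in §3. For a closed convex symmetric set $\mathcal K\subseteq Y$, we denote its Minkowski functional by $\|\cdot\|_{\mathcal K}$. For an operator $A$ we put $\|A\|_{\mathcal K}=\sup_{\|w\|\le1}\|Aw\|_{\mathcal K}$.

**Lemma 3.** *Assume (C₁)–(C₃) with $\varepsilon,\sigma>0$. There is $\delta>0$ such that the following holds for every iteration map $\Phi$ and all $v,\tilde v$ in its domain with $0<\rho:=\|v-\tilde v\|\le\delta$.*

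*a) $\|\Phi(v)-\Phi(\tilde v)\|\ge\sigma\rho/4$.*

*b) If (7) and (8) also hold with $\|\cdot\|_{\mathcal K}$ on their left-hand sides, then $\Phi(v)-\Phi(\tilde v)-(v-\tilde v)$ is within distance $2\rho^2$ of a point of $\frac{2\rho}{\beta\sigma}\Gamma_0\mathcal K$.*

*Proof.* The quantity $\zeta=2\rho\,\varphi''(T-\rho^2)/\sigma^2$ is $O(\rho\log(1/\rho))$ as $\rho\to0$. Choose $\delta\le\min\{\sqrt R,\sigma/16\}$ so that $\zeta\le\sigma/8$ whenever $\rho\le\delta$. Let $j$ be the last index with $T-t_j\ge\rho^2$.

Write $\tilde x_k=x_k(\tilde v)$, $w_k=x_k-\tilde x_k$ and $q_k=p_{k+1}/p_k\in[\sigma,1]$. Let $k\le j$ and $v,\tilde v\in V_k$. Subtracting the two Newton equations, we obtain

$$F'(x_k)w_{k+1}=v-\tilde v+r_k, \tag{12}$$

where

$$r_k=\big[F(\tilde x_k)-F(x_k)-F'(x_k)(\tilde x_k-x_k)\big]+\big(F'(\tilde x_k)-F'(x_k)\big)(\tilde x_{k+1}-\tilde x_k).$$

We prove by induction that $\|w_k\|\le(1+\zeta)\rho/p_k$, starting from $w_0=0$. Since $\varphi''$ is non-decreasing,

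$$\varphi''(t_k)(t_{k+1}-t_k)\le p_k(1-q_k),\qquad \varphi''(t_k)\le\varphi''(T-\rho^2).$$

The inductive hypothesis implies $\|w_k\|\le2\rho/\sigma$. So [Iₖ], (7) and (8) give

$$\|r_k\|\le\varphi''(t_k)\Big((t_{k+1}-t_k)\|w_k\|+\tfrac12\|w_k\|^2\Big)\le\big((1+\zeta)(1-q_k)+\zeta\big)\rho=:b_k.$$

Because $2-q_k\le1/q_k$, equation (12) yields

$$\|w_{k+1}\|\le\frac{\rho+b_k}{p_k}=\frac{(1+\zeta)(2-q_k)\rho}{p_k}\le\frac{(1+\zeta)\rho}{p_{k+1}},$$

which completes the induction. As $\|F'(x_k)\|\le2$, equation (12) also gives

$$\|w_{k+1}\|\ge\tfrac12(\rho-b_k)\ge\tfrac12(q_k-2\zeta)\rho\ge\tfrac38\sigma\rho. \tag{13}$$

Under the hypothesis of b), the normalization turns $\mathcal K$ into $\mathcal K'=\beta^{-1}\Gamma_0\mathcal K$. Estimate (11) and the bound for $r_k$ hold for $\|\cdot\|_{\mathcal K'}$ by the same proofs. Summing (11) gives $\|F'(x_k)-I\|_{\mathcal K'}\le1-p_k$. Since $w_{k+1}-(v-\tilde v)=(I-F'(x_k))w_{k+1}+r_k$, we obtain

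$$\|w_{k+1}-(v-\tilde v)\|_{\mathcal K'}\le(1-p_k)\frac{\rho+b_k}{p_k}+b_k\le\frac{\rho+b_k}{p_k}\le\frac{2\rho}\sigma. \tag{14}$$

If $\Phi=x_{n+1}$ with $n\le j$, we use (13) and (14) with $k=n$. For every other iteration map, Lemma 2 gives

$$\|\Phi(v)-\Phi(\tilde v)-w_{j+1}\|\le2(T-t_{j+1})<2\rho^2\le\sigma\rho/8,$$

and we use (13) and (14) with $k=j$. □

We can now state the main result. Its *exceptional set* is

$$E=\bigcup_{n\ge0}\{v\in V_n:\ g(x_{n+1}(v))>\lambda_n\}\ \cup\ \{v\in V_\infty:\ g(x^*(v))>\varepsilon\}. \tag{15}$$

**Theorem 4.** *Assume (C₁)–(C₃), and let $y$ be given by (10).*

*a) If $v\in V\setminus E$, Newton's method (2) is well defined, is majorized by (9), and converges to a solution $x^*$ of (1). Moreover, $x_n,x^*\in\overline{B(x_0,R)}$ and $\|x^*-x_n\|\le T-t_n$. Any other solution $z$ with $g(z)\le\varepsilon$ satisfies*

$$\|z-x_0\|>R\qquad\text{and}\qquad f(t_0+\|z-x_0\|)+\tfrac\varepsilon2\|z-x_0\|^2\ge0. \tag{16}$$

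*b) If $g\le\varepsilon$ on $\overline{B(x_0,R)}$, then $E$ is empty.*

*c) If $\varepsilon,\sigma>0$, then $\|x^*-x_n\|\le R\exp(1-c\,2^n)$ for $v\in V\setminus E$. For every $d>0$ and every $W\subseteq V$ of diameter at most $\delta$,*

$$\mathcal H^d_\infty(E\cap W)\le\frac3{c\,\varepsilon}\Big(\frac4\sigma\Big)^d\,\sup_{\lambda\ge\varepsilon}\ \lambda\,\mathcal H^d_\infty\big(\{x\in\overline{B(x_0,R)}:\ g(x)>\lambda\}\big). \tag{17}$$

*Proof.* Let $v\in V\setminus E$, so that $v\in V_\infty$ and $g(x^*)\le\varepsilon$. Convergence and both error bounds follow from Lemmas 1 and 2.

If $g(z)\le\varepsilon$ and $\|z-x_n\|\le T-t_n$, then (8) and (2) give

$$\|F(z)-v-F'(x_n)(z-x_{n+1})\|\le\int_{t_n}^T(T-s)\varphi''(s)\,ds=p_n(T-t_{n+1}). \tag{18}$$

Taking $z=x^*$, we obtain $\|F(x^*)-v\|\le3(T-t_{n+1})\to0$. So $x^*$ is a solution.

Let $z$ be any solution with $g(z)\le\varepsilon$, and put $r=\|z-x_0\|$. If $r\le R$, then (18) shows by induction that $\|z-x_n\|\le T-t_n$ for all $n$, so $z=x^*$. For any $r$, inequality (8) at $x_0$ gives

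$$r-\eta\le\|v-(z-x_0)\|\le\int_{t_0}^{t_0+r}(t_0+r-s)\,\omega(s)\,ds+\tfrac\varepsilon2r^2.$$

This is the second inequality in (16), and a) is proved.

Part b) follows from (15), since $\lambda_n\ge\varepsilon$.

For (17), let $\Phi$ be an iteration map. By Lemma 3, the set $W\cap\Phi^{-1}(A)$ has diameter at most $(4/\sigma)\operatorname{diam}A$ for every $A\subseteq X$. Hence

$$\mathcal H^d_\infty(W\cap\Phi^{-1}(A))\le(4/\sigma)^d\,\mathcal H^d_\infty(A).$$

We apply this to each set in (15) and add the results, using

$$\frac1\varepsilon+\sum_{n\ge0}\frac1{\lambda_n}\le\frac3{c\,\varepsilon}, \tag{19}$$

which follows from Lemma 1. □

With $g=0$ on $\Omega$ and $T=t^*$, parts a) and b) give [6, Theorem 4], including the case of a double zero of $f$. The domain of uniqueness is also recovered, since equation (11) of [6] for its radius $r$ reads $f(t_0+r)=0$. We take the ball contained in $\Omega$ to be closed, which ensures $x^*\in\Omega$.

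Part c) allows dense singularities in any separable Banach space. For example, if $g(x)=\kappa\sup_{j\ge1}2^{-j}\|x-z_j\|^{-d}$, the supremum in (17) is at most $2^d\kappa$, wherever the points $z_j$ lie.

## §3. Application to equations of type (5)

Let $X=Y=C([a,b];\mathbb R^m)$, with the max-norm built on any norm $|\cdot|$ of $\mathbb R^m$. The kernels $G_i$ are real and continuous, and $dt$ may be any Borel probability measure on $[a,b]$. Equation (5) is $F(x)=u$, where

$$[F(x)](s)=x(s)-\sum_i\int G_i(s,t)H_i(x(t))\,dt,$$

$$[F'(x)w](s)=w(s)-\sum_i\int G_i(s,t)H_i'(x(t))w(t)\,dt.$$

We allow $a=b$. Then $X=\mathbb R^m$, and a single term with $G_1=1$ gives an arbitrary system of $m$ equations. Our first hypothesis is the following.

**(H₁)** $H_i\in W^{1,1}_{\rm loc}(U;\mathbb R^m)$ on an open set $U\subseteq\mathbb R^m$. The distributional second derivatives are measures whose total variations, for the norm of bilinear maps, satisfy

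$$|H_i''|\le\omega_i(|z|)\,dz+\nu.$$

Here each $\omega_i\ge0$ is continuous and non-decreasing, and $\nu$ is a finite positive measure on $U$.

We put $\omega=\sum_iM_i\omega_i$, with $M_i=\max_s\int|G_i(s,t)|\,dt$. For $\nu=0$, this is how (3) is verified in [6].

The functions $H_i$ and $H_i'$ are evaluated by their Lebesgue values. Let $N\subseteq U$ be the Borel null set of points that fail to be Lebesgue points of one of them. The domain $\Omega$ consists of the $U$-valued $x\in X$ such that $x(t)\notin N$ for almost every $t$ and all $H_i\circ x$ and $H_i'\circ x$ are integrable. Our second hypothesis is the strict form of the criterion of [6].

**(H₂)** Condition (C₁) holds, $f$ takes a negative value, and there is $R_0>t^*-t_0$ such that $B(x_0(t),R_0)\subseteq U$ for all $t$.

Fix $T>t^*$ with $\varepsilon>0$, $\sigma>0$ and $R<R_0$. For a finite measure $\mu$ on $\mathbb R^m$, define the maximal function

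$$\mathcal M_\mu(x)=\sup_{r>0}\ r^{-m}\int\mu\big(B(x(t),r)\big)\,dt,\qquad x\in X.$$

We measure subsets of $V$ with a Gaussian measure $\gamma$ of full support in $X$, so that $\gamma(V)>0$. We use two standard facts [1, Chapter 3]:

- the Cameron–Martin space of $\gamma$ is dense in $X$;
- for each finite-dimensional subspace $Z'$ of that space, $\gamma$ is the law of a sum of two independent vectors, one of which has a non-degenerate Gaussian law on $Z'$.

In this section, constants and auxiliary spaces depend only on the *data*: $X$, $dt$, $G_i$, $\omega_i$, $t_0$, $\beta$, $\eta$, $R_0$, $\Gamma_0$ and $\gamma$. In particular, they do not depend on $\nu$.

**Lemma 5.** *Assume (H₁), (H₂) and $\mathcal M_\nu(x_0)<\infty$. There are a constant $C_1>0$ and a compact convex symmetric set $\mathcal K\subseteq X$, depending only on the data, with the following property. Put*

$$g(x)=\varepsilon/2+C_1\mathcal M_\nu(x)$$

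*if $x\in\overline{B(x_0,R)}$ and $x(t)\notin N$ for almost every $t$, and $g(x)=\infty$ otherwise. Then (C₂) holds, and (7) and (8) also hold with $\|\cdot\|_{\mathcal K}$ on their left-hand sides.*

*Proof.* Choose $\theta\in(0,1)$ such that $(1+2\theta)R<R_0$ and

$$(1+\theta)^2\omega(r+2\theta R)\le\omega(r)+\varepsilon/2,\qquad 0\le r\le T. \tag{20}$$

Let $x\ne\tilde x$ have finite excess. Put $\ell=\|\tilde x-x\|\le2R$ and $\mathcal M=\max\{\mathcal M_\nu(x),\mathcal M_\nu(\tilde x)\}$.

For $0<h<\theta R$, take a non-negative mollifier supported in $B(0,h)$ and bounded by $2/\operatorname{vol}B(0,h)$. Let $H$ and $\nu_h$ be the mollifications of $H_i$ and $\nu$. Then $\|H''(z)\|\le\omega_i(|z|+h)+\nu_h(z)$, and

$$\int_{B(z,r)}\nu_h\le\nu(B(z,r+h))\min\{1,2(r/h)^m\}.$$

Distinguishing the cases $r\ge h$ and $r<h$, we obtain $\mathcal M_{\nu_h}\le2^{m+1}\mathcal M_\nu$.

For fixed $t$ and $|\xi|<1$, join $x(t)$ to $\tilde x(t)$ by the path

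$$z_\tau=x^\tau(t)+r_\tau\xi,\qquad r_\tau=\theta\ell\min\{\tau,1-\tau\}.$$

It satisfies $|\dot z_\tau|\le(1+\theta)\ell$ and $|z_1-z_\tau|\le(1+\theta)(1-\tau)\ell$. Moreover,

$$H'(z_1)-H'(z_0)=\int_0^1H''(z_\tau)\dot z_\tau\,d\tau,$$

$$H(z_1)-H(z_0)-H'(z_0)(z_1-z_0)=\int_0^1H''(z_\tau)(\dot z_\tau,z_1-z_\tau)\,d\tau.$$

We take norms and average over $\xi$. The average of $\|H''(z_\tau)\|$ is at most

$$\omega_i(\|x^\tau\|+2\theta R)+A_h(\tau,t),$$

where $A_h(\tau,t)$ is the mean of $\nu_h$ on $B(x^\tau(t),r_\tau)$. This ball lies in the ball of radius $(1+1/\theta)r_\tau$ about $x(t)$ if $\tau\le1/2$, and about $\tilde x(t)$ otherwise. Hence $\int A_h(\tau,t)\,dt\le C\mathcal M$ for all $\tau\in(0,1)$.

Let $h\to0$ along a sequence, and put $A(t)=4\liminf\int_0^1A_h(\tau,t)\,d\tau$. Fatou's lemma gives $\int A\,dt\le4C\mathcal M$. For almost every $t$, both $z_0=x(t)$ and $z_1=\tilde x(t)$ are Lebesgue points, so

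$$\|H_i'(z_1)-H_i'(z_0)\|\le\ell\Big[(1+\theta)\int_0^1\omega_i(\|x^\tau\|+2\theta R)\,d\tau+A(t)\Big],$$

$$|H_i(z_1)-H_i(z_0)-H_i'(z_0)(z_1-z_0)|\le\ell^2\Big[(1+\theta)^2\int_0^1(1-\tau)\,\omega_i(\|x^\tau\|+2\theta R)\,d\tau+A(t)\Big].$$

Taking $x=x_0$ shows that every point of finite excess is in $\Omega$. For general $x$, we multiply by $|G_i(s,t)|$, integrate, sum over $i$ and use (20). This gives (7) and (8) if $C_1$ is large enough.

Finally, $\lambda=\varepsilon/2+C_1\mathcal M$ is bounded below, and the $\omega_i$ are bounded on $[0,T+2R]$. So the last two left-hand sides have integrals in $t$ at most $C'\lambda\ell$ and $C'\lambda\ell^2/2$, for a constant $C'$. We may therefore take for $\mathcal K$ the closure of

$$\Big\{\sum_i\int G_i(\cdot,t)y_i(t)\,dt:\ \int|y_i|\,dt\le C'\text{ for all }i\Big\},$$

which is compact by the Arzelà–Ascoli theorem. □

Put $c_0=\varepsilon/(2C_1)$. If $\mathcal M_\nu(x_0)\le c_0$, then (C₃) holds too. The sets $\{g>\lambda\}$ need not have small Hausdorff content here, so we replace (17) by a maximal inequality along the iteration maps.

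**Lemma 6.** *Assume (H₁), (H₂) and $\mathcal M_\nu(x_0)\le c_0$. There are a finite-dimensional subspace $Z'$ of the Cameron–Martin space and a constant $C_2$, depending only on the data, such that*

$$\operatorname{vol}\{v\in(v_0+Z')\cap\operatorname{dom}\Phi:\ \mathcal M_\mu(\Phi(v))>\lambda\}\le C_2\,\mu(\mathbb R^m)/\lambda$$

*for every iteration map $\Phi$, every $v_0\in X$, every finite measure $\mu$ and every $\lambda>0$. Here $\operatorname{vol}$ is outer Lebesgue measure on $v_0+Z'$, normalized so that unit balls have measure one.*

*Proof.* Let $P$ be piecewise linear interpolation on a grid of $[a,b]$, with $P=I$ if $a=b$. Choose the grid so fine that $\|x-Px\|\le\sigma/48$ on the compact set $\frac2{\beta\sigma}\Gamma_0\mathcal K$. Let $Z=P(X)$ and $D=\dim Z$. Perturbing a basis of $Z$, we find a $D$-dimensional subspace $Z'$ of the Cameron–Martin space on which $\|x-Px\|\le\sigma\|x\|/48$.

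Put $\delta'=\min\{\delta,\sigma/192\}$. The set $(v_0+Z')\cap V$ can be divided into a number of pieces of diameter at most $\delta'$, and this number is bounded independently of $v_0$. It suffices to estimate the part $W$ of the set in the statement that lies in one piece. Since $\operatorname{vol}W\le1$, we may suppose that $\lambda\ge\mu(\mathbb R^m)$.

Let $v,\tilde v\in W$, $\rho=\|v-\tilde v\|$ and $w=\Phi(v)-\Phi(\tilde v)$. As $\|P\|=1$, Lemma 3 b) gives

$$\|w-Pw\|\le\frac{\sigma\rho}{48}+\frac{\sigma\rho}{48}+4\rho^2\le\frac{\sigma\rho}{16}.$$

For $t\in[a,b]$, let $Q_tx=Px-(Px)(t)$. This operator has norm at most two and maps $X$ into $Z_t=\{x\in Z:x(t)=0\}$, a space of dimension $D-m$. By Lemma 3 a),

$$|w(t)|+\|Q_tw\|\ge\|w\|-2\|w-Pw\|\ge\sigma\rho/8. \tag{21}$$

For each $v\in W$, choose $r_v>0$ with

$$\int\mu\big(B(\Phi(v)(t),r_v)\big)\,dt>\lambda r_v^m. \tag{22}$$

Necessarily $r_v<1$. By Vitali's covering lemma, there are countably many $v_j\in W$, with radii $r_j=r_{v_j}$, such that the balls $B(v_j,16r_j/\sigma)$ of $v_0+Z'$ are disjoint and their fivefold dilations cover $W$. Thus

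$$\operatorname{vol}W\le(80/\sigma)^D\sum_jr_j^D.$$

Fix $t$. For two distinct points $v_j$ and $v_k$, the left-hand side of (21) is at least $2(r_j+r_k)$. So the sets

$$B(\Phi(v_j)(t),r_j)\times B(Q_t\Phi(v_j),r_j)\subseteq\mathbb R^m\times Z_t$$

are disjoint. They all lie in $\mathbb R^m\times B(0,2T+1)$. Measuring them with the product of $\mu$ and Lebesgue measure on $Z_t$ (a point mass if $D=m$), we obtain

$$\sum_j\mu\big(B(\Phi(v_j)(t),r_j)\big)\,r_j^{D-m}\le(2T+1)^{D-m}\mu(\mathbb R^m).$$

Integrating in $t$ and using (22) gives $\lambda\sum_jr_j^D\le(2T+1)^{D-m}\mu(\mathbb R^m)$, as required. □

**Theorem 7.** *Assume (H₁), (H₂) and $\mathcal M_\nu(x_0)\le c_0$. Then the exceptional set $E\subseteq V$ is Borel, and*

$$\gamma(E)\le C\,\nu(U), \tag{23}$$

*where $C$ depends only on the data. For every $u=F(x_0)+F'(x_0)v$ with $v\in V\setminus E$, Newton's method is well defined and converges to a solution $x^*\in\overline{B(x_0,R)}$ of (5), with*

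$$\|x^*-x_n\|\le R\exp(1-c\,2^n).$$

*Proof.* Convergence follows from Lemma 5 and Theorem 4.

The function $g$ is Borel, because $\mathcal M_\nu$ is lower semicontinuous and $x\mapsto\int1_N(x(t))\,dt$ is Borel. By (7) and (8), $F$ and $F'$ are continuous on each set $\{g\le\lambda\}$. By induction, $V_n$ is Borel and $x_{n+1}$ is continuous on it. The uniform limit $x^*$ is continuous on $V_\infty$. Hence $E$ is Borel.

Next we dispose of $N$. Take open sets $O_j\supseteq N$ of volume at most $2^{-j}$, and let $\mu=\sum_j1_{O_j}\,dz$. For $z\in N$ we have $r^{-m}\mu(B(z,r))\to\infty$ as $r\to0$. By Fatou's lemma, $\mathcal M_\mu(x)=\infty$ whenever $x(t)\in N$ on a set of positive measure. By Lemma 6, each iteration map takes such a value only on a null subset of $v_0+Z'$.

At all other points of $\overline{B(x_0,R)}$, the inequality $g>\lambda\ge\varepsilon$ implies $\mathcal M_\nu>\lambda/(2C_1)$. So (15), (19) and Lemma 6 give

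$$\operatorname{vol}\big(E\cap(v_0+Z')\big)\le\frac{6C_1C_2}{c\,\varepsilon}\,\nu(U)\qquad\text{for every }v_0\in X.$$

A non-degenerate Gaussian law on $Z'$ has bounded density. The decomposition of $\gamma$ and Fubini's theorem now yield (23). □

The exceptional set cannot be removed, and the order of (23) cannot be improved in general.

**Proposition 8.** *Let $a=b$ and $m\ge2$, with the Euclidean norm. Take $G_1=1$, $\omega=1$, $x_0=0$, $t_0=0$, $\Gamma_0=I$, $\beta=R_0=1$, $\eta=1/4$ and $U=B(0,1)$. There are constants $c',C'>0$ and, for every small $r>0$, a smooth $F$ satisfying the hypotheses of Theorem 7 with $\nu(U)\le C'r^m$, for which (2) breaks down on a set of $v\in V$ of $\gamma$-measure at least $c'r^m$.*

*Proof.* Fix a unit vector $e$, and let $F_0(x)=x-\frac12\langle x,e\rangle^2e$, so that $\|F_0''\|=1$. Put $p=e/5$ and $q=9e/40$. Near $p$, define

$$\Psi(x)=q+F_0'(p)w+\langle w,e\rangle e-w\log\big(-40\langle w,e\rangle\big),\qquad w=x-q.$$

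Direct calculation gives $\Psi(p)=F_0(p)$, $\Psi'(p)=F_0'(p)$ and

$$\Psi(x)+\Psi'(x)(q-x)=x. \tag{24}$$

Let $\chi_0$ be smooth, equal to one on $B(0,1)$ and supported in $B(0,2)$. Set

$$F(x)=F_0(x)+\chi_0\Big(\frac{x-p}r\Big)\big(\Psi(x)-F_0(x)\big)-\chi_0\Big(\frac{x-q}{r^2}\Big)F_0'(q)(x-q).$$

For small $r$, the two corrections have disjoint supports, which stay away from $0$. Their second derivatives are $O(1)$ on $B(p,2r)$ and $O(r^{-2})$ on $B(q,2r^2)$, respectively. So $\nu=\|(F-F_0)''\|\,dx$ has mass $O(r^m+r^{2m-2})=O(r^m)$, and $\mathcal M_\nu(0)=O(r^m)$. Also $f(1)<0$, so the hypotheses hold for small $r$.

If $v\in B(p,r)$, then $x_1=v$. Either $F'(x_1)$ is singular, or (24) gives $x_2=q$, where $F'(q)=0$. In both cases the method breaks down. The density of $\gamma$ has a positive lower bound on $V$, which completes the proof. □

We finish with the particular equation (6), using the max-norm on $\mathbb R^2$. Take $x_0=0$, so that $F(0)=0$, $F'(0)=I$, $\beta=1$, $t_0=0$ and $v=u$. Since $|z|_2^{-3/2}$ is locally integrable in the plane, $S\in W^{2,1}(\mathbb R^2;\mathbb R^2)$. Hence (H₁) holds on $U=\mathbb R^2$ with $\nu=\kappa\|S''(z)\|\,dz$, and

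$$\omega(t)=\frac18\Big(1+\frac{15}4\sqrt t\Big),\qquad f(t)=\eta-t+\frac18\Big(t^{5/2}+\frac{t^2}2\Big).$$

For $\eta=1.05$ we have $f(1.8)=-0.0041\ldots<0$, so (H₂) holds. As $S$ vanishes near the origin, $\mathcal M_\nu(0)=O(\kappa)$.

By Theorem 7, for small $\kappa>0$, Newton's method started at $0$ solves (6) with R-order at least two for every $u$ with $\|u\|\le1.05$, outside a set of $\gamma$-measure $O(\kappa)$. This holds although, as seen in §1, the operator is not locally Lipschitz in the ball that contains the iterates.
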